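# When a Sound Certificate Is Not Tight: Near-Exact Softmax Robustness Radii and Their Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A sound robustness certificate can report an arbitrarily small fraction of the true radius. This happens, already with two classes, for the gauge-invariant feature-space certificate of Opazo (2026). We replace it with a certificate of any prescribed tightness. For a $K$-class softmax head on $d$ features and any fixed loss tolerance, a deterministic algorithm returns a sound radius within a factor $1+\eta$ of the exact one in time $K^{O(\log K\log(1/\eta))}\operatorname{poly}(d)$. It also returns a matching attack, and it needs no bound on the weights. More generally, the cost is that of a grid search in dimension $n=\log K\,(1+\log K/\tau)$, where $\tau$ is a confidence-adjusted tolerance. Under the Exponential Time Hypothesis, at accuracy $n^{-O(1)}$, this exponent is optimal up to a factor $\log n$. We also give a closed-form certificate that needs only the Gram matrix of the row differences and loses a factor $O(\sqrt{1+\log K/\tau})$. Both certificates are invariant under common-row shifts.

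## 1 Introduction

A loss-based certificate names a radius within which no perturbation raises the cross-entropy by more than a tolerance $\epsilon$. Walter et al. (2026) derived such a radius from a proxy for relative flatness. Opazo (2026) showed that this radius is unsound, and that it changes when one vector is added to all classifier rows. Proposition 4 of that paper repairs both defects, using the pointwise gradient and a uniform curvature bound. That proposition is the result we improve.

Soundness leaves open how much of the true radius is lost. A uniform curvature bound charges a confident prediction for curvature that occurs only near a decision boundary. In Opazo's experiments, the median ratio of the bound to the realized loss increase grows from $1.04$ to $38$ across the reported perturbation sizes. In the worst case, the loss in radius is unbounded.

Removing this loss requires maximizing a convex function over a ball. A local attack certifies nothing, and a grid search is exponential in $\min(d,K)$. We show that the relevant dimension is much smaller. With $p_y$ the probability of the target class, it is

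$$
n=\log K\left(1+\frac{\log K}{\tau}\right),\qquad
\tau=\log\frac{e^\epsilon-p_y}{1-p_y}\ \ge\ \epsilon. \tag{1}
$$

We prove three results.

- **Closed-form certification.** A bound computable in $O(K^2d)$ operations recovers the exact radius within a factor $O(\sqrt{1+\log K/\tau})$ for every classifier (Proposition 2).

- **Near-exact certification.** Our main result is a deterministic algorithm that certifies the radius within a factor $1+\eta$ in $(1/\eta)^{O(n)}\operatorname{poly}(d)$ operations (Proposition 6). For fixed $\epsilon$, this is quasi-polynomial even when $\eta$ is inverse-polynomial in $K$.

- **A nearly matching lower bound.** Under the Exponential Time Hypothesis (ETH), accuracy $n^{-17}$ cannot be reached in time $2^{o(n)}$ times a polynomial (Corollary 2). Our algorithm reaches it in time $2^{O(n\log n)}$ times a polynomial.

## 2 Preliminaries

### 2.1 Sound radii and the exact radius

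Let $W\in\mathbb R^{K\times d}$ have rows $w_k$, let $h\in\mathbb R^d$, and put $p=\operatorname{softmax}(Wh)$ and $\ell_y(h)=-\log p_y$. All norms are Euclidean. We assume that $D_W=\max_{i,j}\|w_i-w_j\|$ is positive, since otherwise the loss is constant. For $\epsilon>0$, the *exact radius* is

$$
\rho_\star=\max\{\rho:\ \ell_y(h+z)-\ell_y(h)\le\epsilon\ \text{ whenever }\|z\|\le\rho\}.
$$

A radius is *sound* if it is at most $\rho_\star$. An *attack* is a perturbation that increases the loss by more than $\epsilon$. With $g=\nabla\ell_y(h)$, Opazo (2026, Proposition 4) proves that

$$
\rho_{\rm cert}=\frac{2\epsilon}{\|g\|+\sqrt{\|g\|^2+D_W^2\epsilon/2}} \tag{2}
$$

is sound. Dividing any sound radius by a Lipschitz constant of the feature map gives an input-space certificate.

### 2.2 A gauge-free formulation

For $k\ne y$, set $a_k=w_k-w_y$ and $q_k=p_k/(1-p_y)$. From now on, sums over classes omit $y$. Define

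$$
\Lambda(z)=\log\sum_kq_ke^{\langle a_k,z\rangle},\qquad M(\rho)=\max_{\|z\|\le\rho}\Lambda(z).
$$

Direct substitution gives

$$
\ell_y(h+z)-\ell_y(h)=\log\big(p_y+(1-p_y)e^{\Lambda(z)}\big). \tag{3}
$$

Thus $z$ is an attack exactly when $\Lambda(z)>\tau$. The function $M$ is convex, nondecreasing and unbounded, and $M(0)=0$. Hence $\rho_\star$ is the unique solution of $M(\rho)=\tau$.

We write

$$
L=\log K,\qquad \chi=1+L/\tau,\qquad n=\chi L.
$$

The *row directions* are the unit vectors $\hat a_k=a_k/\|a_k\|$ with $a_k\neq0$.

**Invariance.** The common-row shift $W\mapsto W+\mathbf 1v^\top$ fixes every $a_k$, every $q_k$, and $\tau$. Our radii are computed from these data alone, so they are gauge-invariant.

**Cost.** We count arithmetic operations and evaluations of $\exp$, $\log$ and square roots. Section 4.3 shows that the main bound also holds for bit operations.

### 2.3 Relation to prior work

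Bounding $M$ is a problem of robust geometric programming. Hsiung et al. (2008) give tractable approximations for such programs, and Chassein and Goerigk (2014) prove that they are co-NP-hard in general. A standard relaxation maximizes each exponential separately (Saab et al., 2018), and Shen et al. (2026, Appendix C.2) use it for softmax heads. We analyze this classwise bound in Proposition 1 and use it as a starting bracket.

The closest algorithm we know is due to Lee et al. (2021). They approximate the unconstrained mode of a $K$-point Gaussian density estimate in randomized quasi-polynomial time, with an exponent of order $\eta^{-2}\log^3(K/\eta)$. Our problem has a norm constraint and unbounded rows. Our algorithm is deterministic, and its exponent is logarithmic in $1/\eta$.

Several ingredients are borrowed. Approximating a mean by a short empirical average is Maurey's method, used algorithmically by Barman (2015) and Brandão and Harrow (2015). Hopkins and Tiegel (2026) certify $2\to q$ norms with pairwise inner products and lists of candidate directions. Our iteration is a sampled form of the generalized power method (Journée et al., 2010). Proposition 4 is a version of sequential kernel herding (Chen et al., 2010; Lacoste-Julien et al., 2015; Phillips and Tai, 2018). Barak et al. (2012) obtain quasi-polynomial ETH lower bounds for the $2\to4$ norm from a reduction of subexponential size.

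Our contribution is to show that halving the error of a candidate direction costs $e^{O(n)}$, at every scale and for all weights, and that exponential dependence on $n$ is necessary.

## 3 One formulation, two closed-form certificates

The radius (2) has no approximation guarantee. For $K=2$ we have $\rho_\star=\tau/D_W$ and $\rho_{\rm cert}\le\sqrt{8\epsilon}/D_W$. At fixed $\epsilon$, their ratio diverges as $p_y\to1$. Treating classes separately already avoids this.

**Proposition 1 (Classwise bracket).** *Let $\bar\rho=\min_{a_k\ne0}(\tau+\log(1/q_k))/\|a_k\|$. Then $\bar\rho/\chi\le\rho_\star\le\bar\rho$.*

*Proof.* Keeping one term of $\Lambda(\rho_\star\hat a_k)\le\tau$ gives the upper bound. For the lower bound, $e^{\bar\rho\|a_k\|}\le e^\tau/q_k$ for all $k$. Hölder's inequality then gives

$$
e^{M(\bar\rho/\chi)}\le\sum_kq_ke^{\bar\rho\|a_k\|/\chi}\le e^{\tau/\chi}\sum_kq_k^{1-1/\chi}\le e^{(\tau+L)/\chi}=e^\tau.\qquad\square
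$$

The classwise bound $\sum_kq_ke^{\rho\|a_k\|}$ can lose a factor of order $\chi$. For orthonormal $a_k$ and uniform $q$, it certifies only the radius $\tau$. Yet $e^{M(\rho)}\le1+\rho/\sqrt{K-1}+e^\rho/(K-1)$, so $\rho_\star\ge L/2$ for fixed $\tau$ and large $K$. Using the angles between rows reduces the loss to $O(\sqrt\chi)$.

**Proposition 2 (Gram certificate).** *For every set $I$ of competing classes and all $t,\rho>0$,*

$$
e^{M(\rho)}\le e^{t\rho^2/2}\Big(\sum_{j,k\in I}q_jq_ke^{\langle a_j,a_k\rangle/t}\Big)^{1/2}+\sum_{k\notin I}q_ke^{\rho\|a_k\|}. \tag{4}
$$

*Put $R=2\log(16K)$ and $\alpha=\max\{2,\sqrt{2R/\tau}\}=O(\sqrt\chi)$. Choose $I=\{k:\alpha\rho\|a_k\|\le R\}$ and $t=R/(\alpha\rho)^2$. Then the right side of (4) is at most $e^\tau$ whenever $\rho\le\rho_\star/\alpha$.*

*Proof.* The kernel $e^{\langle x,x'\rangle/t}$ is positive semidefinite, so it equals $\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space. Hence

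$$
\sum_{k\in I}q_ke^{\langle a_k,z\rangle}=\Big\langle\sum_{k\in I}q_k\Phi(a_k),\ \Phi(tz)\Big\rangle.
$$

Cauchy–Schwarz proves (4).

Now assume $\alpha\rho\le\rho_\star$. For $j\in I$ we have $\|a_j/t\|\le\alpha\rho$, so $\sum_kq_ke^{\langle a_j,a_k\rangle/t}\le e^\tau$. Also $t\rho^2/2=R/(2\alpha^2)\le\tau/4$. The first term of (4) is therefore at most

$$
e^{3\tau/4}\le1+\tfrac34(e^\tau-1).
$$

For $k\notin I$, put $x=\alpha\rho\|a_k\|>R$. Average $e^\Lambda\le e^\tau$ over the two points $\pm\alpha\rho\hat a_k$, and use $\cosh\ge1$ for the other classes. This gives $q_k(\cosh x-1)\le e^\tau-1$. Since $\cosh x-1\ge e^x/4$ and $\alpha\ge2$,

$$
q_ke^{\rho\|a_k\|}\le4(e^\tau-1)e^{-x/2}\le\frac{e^\tau-1}{4K}.
$$

The second term of (4) is thus at most $(e^\tau-1)/4$. $\square$

To obtain a radius, try $\rho=\bar\rho,\bar\rho/2,\bar\rho/4,\dots$ until the right side of (4) is at most $e^\tau$. The result is sound and at least $\rho_\star/(2\alpha)$. The total cost is $O(K^2(d+\log\chi))$.

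## 4 From sound bounds to near-exact radii

We construct a list of directions that must contain a good approximation to a worst-case direction. Given a candidate at distance $\theta$, we average about $\theta^{-2}$ rows drawn from the softmax at that candidate. Each draw differs from a draw at the optimum by about $\theta^2$ in relative entropy. These two scales cancel, so the chance of halving the distance does not deteriorate as $\theta\to0$. A greedy procedure then replaces the sampling.

### 4.1 The softmax at a worst-case perturbation

Fix $\rho$ with $M(\rho)\ge\tau$, and put $b_k=\rho a_k$. By convexity, some unit vector $u$ satisfies $\Lambda(\rho u)=M(\rho)$. For unit $v$, define the probability vector

$$
\pi^v_k=q_k\,e^{\langle b_k,v\rangle-\Lambda(\rho v)},
$$

and write $r=\pi^u$. First-order optimality on the ball gives

$$
\mu:=\sum_kr_kb_k=\lambda u
$$

for a scalar $\lambda$. The tangent inequality at $u$ reads

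$$
\Lambda(\rho x)\ge M(\rho)+\lambda(\langle u,x\rangle-1)\qquad(x\in\mathbb R^d). \tag{5}
$$

Taking $x=0$ shows that $\lambda\ge\tau$.

**Proposition 3 (Consequences of global optimality).** *Let $s_k=\|b_k\|-\langle b_k,u\rangle\ge0$.*

1. *Every unit vector $v$ satisfies $\operatorname{KL}(r\|\pi^v)\le\lambda\|u-v\|^2/2$.*
2. *We have $\sum_kr_k\|b_k\|s_k\le6n\lambda$.*
3. *If no row direction lies within $\theta/3$ of $u$, then $\theta^2\|b_k\|\le18s_k$ for every $k$, and $\lambda\theta^2\le18L$.*

*Proof.* Part 1 follows from

$$
\operatorname{KL}(r\|\pi^v)=\langle\mu,u-v\rangle+\Lambda(\rho v)-\Lambda(\rho u)\le\lambda(1-\langle u,v\rangle).
$$

Global optimality also says that

$$
\sum_jr_je^{\langle b_j,v-u\rangle}\le1\qquad\text{for every unit }v. \tag{6}
$$

Taking $v=\hat a_k$ and keeping one term gives $s_k\le\log(1/r_k)$. This also holds when $b_k=0$. The entropy of $r$ is at most $L$, so

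$$
\sum_kr_ks_k\le L,\qquad \lambda\le\sum_kr_k\|b_k\|\le\lambda+L\le\chi\lambda. \tag{7}
$$

For $b_k\ne0$ we have $s_k=\|b_k\|\,\|\hat a_k-u\|^2/2$. Together with (7), this proves part 3.

For part 2, let $\psi(s)=e^s-1-s\ge0$. Jensen's inequality gives

$$
\psi(s)=s^2\int_0^1(1-t)e^{ts}\,dt\ge\tfrac12s^2e^{s/3}.
$$

Subtracting the constant and linear terms from (6) yields

$$
\sum_jr_j\psi(\langle b_j,v-u\rangle)\le\lambda(1-\langle u,v\rangle).
$$

If $s_k>0$, take $v=\hat a_k$ and keep one term to get $r_k\psi(s_k)\le\lambda s_k/\|b_k\|$. Therefore

$$
r_k\|b_k\|s_k\le2\lambda e^{-s_k/3}.
$$

The classes with $s_k>3L$ contribute at most $2\lambda$ in total. By (7), the others contribute at most $3L\chi\lambda=3n\lambda$. Finally, $3n+2\le6n$ because $n\ge\log2$. $\square$

Part 2 is what removes all dependence on the size of the weights.

### 4.2 Halving the error deterministically

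We first record the herding argument in the form we need.

**Proposition 4 (Compressing an independent sum).** *Let $S$ be a sum of $m$ independent random vectors in $\mathbb R^d$, each with at most $K$ explicitly given atoms. Let $Q$ be a positive semidefinite quadratic form, let $0<\delta<1$, and put $T=\lceil8/\delta^2\rceil$. In $\operatorname{poly}(m,K,d,1/\delta)$ deterministic operations, one can find $x_1,\dots,x_T$ in the support of $S$, with repetitions allowed, such that*

$$
\sup_{c\in\mathbb R^d}\Big|\mathbb E\,e^{-Q(S-c)}-\frac1T\sum_{i=1}^Te^{-Q(x_i-c)}\Big|\le\delta.
$$

*Proof.* Measure the distance between two probability laws by $\sup_c|\int e^{-Q(x-c)}d(\nu-\nu')(x)|$. Convolving both with the same probability law cannot increase this distance.

Write $e^{-Q(x-c)}=\langle\Phi(x),\Phi(c)\rangle$ with unit vectors $\Phi(x)$ in a Hilbert space. Given a finitely supported law $\nu$, put $\bar\Phi=\int\Phi\,d\nu$ and $E_j=\sum_{i\le j}(\Phi(x_i)-\bar\Phi)$. If $x_j$ is drawn from $\nu$, the mean of $\|E_j\|^2$ is at most $\|E_{j-1}\|^2+1$.

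Choose $x_j$ in the support of $\nu$ to minimize $\|E_j\|^2$, which is computable from kernel values. Even if this quantity is evaluated with additive error $1/2$, we obtain $\|E_j\|^2\le2j$. By Cauchy–Schwarz, the empirical law of the first $j$ points is within distance $\sqrt{2/j}$ of $\nu$.

Now add the $m$ summands one at a time. After each convolution, compress to $\lceil8m^2/\delta^2\rceil$ points. The accumulated error is at most $\delta/2$. A last compression to $T$ points adds at most $\delta/2$. $\square$

**Proposition 5 (Halving step).** *A deterministic procedure takes a unit vector $v$ and numbers $0<\theta\le2$ and $\hat\lambda>0$, and returns $e^{O(n)}$ unit vectors, including all row directions. It uses $e^{O(n)}\operatorname{poly}(d,1+1/(\hat\lambda\theta^2))$ operations. If $\|v-u\|\le\theta$ and $\hat\lambda\le\lambda\le2\hat\lambda$, then some returned vector lies within $\theta/3$ of $u$.*

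*Proof.* For a unit vector $w$, define the quadratic form

$$
Q_w(x)=\operatorname{dist}(x,\mathbb Rw)^2+\theta^2\|x\|^2.
$$

Set

$$
A=40000,\qquad m=\Big\lceil\frac{An}{\hat\lambda\theta^2}\Big\rceil,\qquad \beta=\frac{Am}{\hat\lambda},\qquad \delta=\tfrac14e^{-722An}.
$$

Let $\bar X$ be the mean of $m$ independent draws of $b_k$ with $k\sim\pi^v$. Apply Proposition 4 to $\bar X$ with the form $\beta Q_v$ and accuracy $\delta$. Return the normalizations of the nonzero output points, together with the row directions. The size and cost bounds follow because $K\le e^n$.

For correctness, we may assume that no row direction is within $\theta/3$ of $u$. Proposition 3(3) then applies.

*Variance.* We have

$$
\operatorname{dist}(x,\mathbb Rv)\le\|x-\langle x,u\rangle v\|\le\operatorname{dist}(x,\mathbb Ru)+\theta\|x\|.
$$

Thus $Q_v\le3Q_u$, and by symmetry $Q_u\le3Q_v$. Moreover,

$$
Q_u(b_k)=s_k(\|b_k\|+\langle b_k,u\rangle)+\theta^2\|b_k\|^2\le20\|b_k\|s_k.
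$$

Proposition 3(2) now gives $\sum_kr_kQ_v(b_k)\le360n\lambda$. If the draws are taken from $r$, their mean has expectation $\mu$, and so

$$
\beta\,\mathbb E_rQ_v(\bar X-\mu)\le\frac{360\beta n\lambda}{m}\le720An. \tag{8}
$$

*Change of measure.* Parts 1 and 3 of Proposition 3 give

$$
m\operatorname{KL}(r\|\pi^v)\le\tfrac12m\lambda\theta^2\le An+\tfrac12\lambda\theta^2\le(A+9)n\le2An. \tag{9}
$$

Write the expectation under $\pi^v$ as an expectation under $r$, weighted by the likelihood ratio. Jensen's inequality, (8) and (9) imply

$$
\mathbb E_{\pi^v}e^{-\beta Q_v(\bar X-\mu)}
\ge\exp\big(-\beta\,\mathbb E_rQ_v(\bar X-\mu)-m\operatorname{KL}(r\|\pi^v)\big)
\ge e^{-722An}. \tag{10}
$$

*Extraction.* Proposition 4 holds at every center, including the unknown point $\mu$. Some output point $x$ therefore satisfies $e^{-\beta Q_v(x-\mu)}\ge e^{-723An}$. It follows that

$$
Q_u(x-\mu)\le\frac{3\cdot723\,n\hat\lambda}{m}\le\frac{2169}{A}\lambda^2\theta^2\le\frac{\lambda^2\theta^2}{16}.
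$$

Since $\mu=\lambda u$, we get $\operatorname{dist}(x,\mathbb Ru)\le\lambda\theta/4$ and $\|x-\mu\|\le\lambda/4$. In particular, $\langle x,u\rangle\ge3\lambda/4$. The angle between $x$ and $u$ is acute and has tangent at most $\theta/3$. Hence $x/\|x\|$ lies within $\theta/3$ of $u$. $\square$

### 4.3 The certificate

**Proposition 6 (Main result: near-exact certification).** *For all $W,h,y,\epsilon$ as in Section 2 and every $0<\eta\le1/2$, a deterministic, gauge-invariant algorithm returns a radius $\hat\rho$ and an attack $z$ with*

$$
\hat\rho\le\rho_\star<\|z\|\le(1+\eta)\hat\rho.
$$

*The number of operations is*

$$
(1/\eta)^{O(n)}\operatorname{poly}(d)=K^{O((1+\log K/\tau)\log(1/\eta))}\operatorname{poly}(d),
$$

*with absolute implied constants.*

*Proof.* Put $\gamma=\eta/4$ and $\theta_j=2^{1-j}$. Let $J=O(\log(1/\eta))$ be the first index with $\theta_J^2\le\gamma/2$.

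*The list for one radius.* Fix any $\rho>0$. For each guess $\hat\lambda=2^i\tau$ with integer $0\le i\le\log_2(18\chi/\theta_J^2)$, start from the row directions. In rounds $j=0,\dots,J-1$, replace every current vector by the output of Proposition 5 at scale $\theta_j$. Let $\mathcal V_\rho$ be the union of the final lists.

Suppose that $\rho\ge\rho_\star$, and take $u,\lambda$ as in Section 4.1. We claim that some $v\in\mathcal V_\rho$ is within $\theta_J$ of $u$. If $\lambda\theta_J^2>18L$, a row direction has this property by Proposition 3(3). Otherwise, one guess satisfies $\hat\lambda\le\lambda\le2\hat\lambda$. Every unit vector is within $\theta_0=2$ of $u$, so the claim follows for this guess by induction from Proposition 5.

This $v$ has $\langle u,v\rangle\ge1-\gamma/4$. By (5) and $\lambda\ge\tau$,

$$
\Lambda((1+\gamma)\rho v)\ge\tau+\lambda\big((1+\gamma)(1-\gamma/4)-1\big)\ge(1+\gamma/2)\tau. \tag{11}
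$$

Consequently, for any $\rho>0$, evaluating $\Lambda$ on $(1+\gamma)\rho\,\mathcal V_\rho$ either finds an attack or proves that $\rho<\rho_\star$.

*The search over radii.* Run this test at $\rho_l=(1+\gamma)^l\bar\rho/\chi$ for $l=0,1,\dots$, and stop at the first attack $z$. By Proposition 1, there are $O(1+\gamma^{-1}\log\chi)$ tests. Return $\hat\rho=\rho_l/(1+\gamma)$. This radius is sound by Proposition 1 if $l=0$, and by the previous test otherwise. Also $\|z\|=(1+\gamma)^2\hat\rho\le(1+\eta)\hat\rho$.

*Cost.* Each guess generates $e^{O(nJ)}$ vectors. Every call has $1/(\hat\lambda\theta_j^2)=O(1/(\tau\eta))$. Both $\chi$ and $1/\tau$ are $O(n)$, and $n\ge\log 2$. Thus every factor other than $\operatorname{poly}(d)$ is $(1/\eta)^{O(n)}$. $\square$

Since $\tau\ge\epsilon$, a fixed tolerance gives the bound $K^{O(\log K\log(1/\eta))}\operatorname{poly}(d)$ for every classifier and example. Confidence lowers the cost. If $1-p_y\le(e^\epsilon-1)K^{-c}$, then $\chi\le1+1/c$.

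**Finite precision.** On rational inputs, the algorithm runs in $(1/\eta)^{O(n)}$ times a polynomial in the input length. We may replace $n$ by a comparable integer upper bound, start the radius search at a rational number within a factor two below $\bar\rho/\chi$, and use powers of two for $\hat\lambda$. The remaining steps tolerate rounding.

- Approximating $\pi^v$ to total variation $\delta/m$ changes (10) by at most $\delta$. The compressed average remains at least $\frac12e^{-722An}$, which suffices.
- The greedy choices in Proposition 4 already allow additive error.
- Each returned direction can be rounded to a rational unit vector within $\theta/6$, using stereographic coordinates. The induction only needs $\theta/3+\theta/6\le\theta/2$.
- By (11), it suffices to evaluate $\Lambda-(1+\gamma/4)\tau$ with error below $\gamma\tau/4$ and to report an attack when the result is positive.

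Each of these approximations takes time polynomial in the input length and the number of digits required. Softmax and log-sum-exp are evaluated after subtracting the largest argument.

The same procedure gives a tight bound on the loss at a prescribed radius.

**Corollary 1 (Worst-case loss).** *Given $\rho>0$ and $0<\eta\le1/2$, one can deterministically find $z$ with $\|z\|\le\rho$ and*

$$
\max_{\|z'\|\le\rho}\ell_y(h+z')\le\ell_y(h+z)+\eta
$$

*in $(L/\eta)^{O(L^2/\eta)}\operatorname{poly}(d)\log(2+\rho D_W)$ operations.*

*Proof.* The right side of (3) is increasing and $1$-Lipschitz in $\Lambda$, so it suffices to achieve $\Lambda(z)\ge M(\rho)-\eta$. The candidate $z=0$ does so if $M(\rho)<\eta$. Otherwise, Propositions 3 and 5 apply with $\eta$ in place of $\tau$. Then $n\le2L^2/\eta$ and $\eta\le\lambda\le\rho D_W$.

Try each $\hat\lambda=2^i\eta\le\rho D_W$ with $i\ge0$. Start from the row directions at scale $\theta=\min\{2,(19L/\hat\lambda)^{1/2}\}$. For a correct guess, one of them is within $\theta$ of $u$. This is trivial if $\theta=2$ and follows from Proposition 3(3) otherwise.

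Halve until $\hat\lambda\theta^2\le\eta$, which takes $O(\log(L/\eta))$ rounds. By (5), some final vector $v$ has $\Lambda(\rho v)\ge M(\rho)-\lambda\theta^2/2\ge M(\rho)-\eta$. Return the best of all candidates. $\square$

## 5 From near-exact radii to hard instances

The quantity $n$ is not an artifact of the algorithm. A classifier with $n=\Theta(N)$ can encode an arbitrary graph on $N$ vertices. Proposition 4 is used again, this time to keep the number of classes small.

**Proposition 7 (Max-Cut with few classes).** *Consider a simple graph with edge set $E$ on $N$ vertices, with $N$ sufficiently large, and an integer $1\le c\le|E|$. Let $\sigma\in[(\log N)/N,1]$ and $\epsilon\in[N\sigma^2/24,N\sigma^2/6]$ be rationals of bit length $\operatorname{poly}(N)$. In deterministic time $e^{O(\sigma N)}$, one can construct a rational instance with tolerance $\epsilon$ and*

$$
d=N+1,\qquad\log K=\Theta(\sigma N),\qquad\tau=\Theta(\sigma^2N),\qquad n=\Theta(N).
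$$

*If some cut has at least $c$ edges, then $\rho_\star\le(1-N^{-16})\sqrt N$. Otherwise, $\rho_\star\ge(1+N^{-16})\sqrt N$.*

*Proof.* *Step 1: favor sign vectors.* Put $U(x)=\prod_{i=1}^N\cosh(\sigma x_i)$ and $U_0=(\cosh\sigma)^N$. Let $\|x\|^2=N$, let $s\in\{\pm1\}^N$ be a nearest sign vector, and put $\Delta=\|x-s\|$.

With $\kappa=4\sigma^2/\pi^2$, the product formula for $\cosh$ gives

$$
\log\cosh(\sigma\sqrt t)=\sum_{j\ge1}\log\Big(1+\frac{\kappa t}{(2j-1)^2}\Big).
$$

All summands are concave in $t$. On $[0,N]$, the first has second derivative at most $-\kappa^2/(4N^2)\le-2N^{-7}$. Expand around $t=1$ and sum over $t=x_i^2$. The linear terms cancel, so

$$
\log\frac{U(x)}{U_0}\le-N^{-7}\sum_i(x_i^2-1)^2\le-N^{-7}\Delta^2.
$$

Since $\Delta^2\le2N$, this implies $U(x)/U_0\le1-\Delta^2/(2N^7)$.

*Step 2: encode the cut.* Set

$$
C(x)=\sum_{\{i,j\}\in E}\Big(\cosh\frac{x_i-x_j}{N}-1\Big),\qquad
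\omega=\cosh\frac2N-1,\qquad \zeta=N^{-12}.
$$

Then $2N^{-2}\le\omega\le3N^{-2}$ and $C(s)=\omega\operatorname{cut}(s)$. On the ball of radius $\sqrt N$, the function $C$ is $N$-Lipschitz and takes values in $[0,N]$. On the sphere, Step 1 therefore gives

$$
\begin{aligned}
\frac{U(x)}{U_0}(1+\zeta C(x))
&\le1+\zeta\omega\operatorname{cut}(s)+\zeta N\Delta-\frac{\Delta^2}{2N^7}\\
&\le1+\zeta\omega\operatorname{cut}(s)+\tfrac12\zeta^2N^9\\
&\le1+\zeta\omega\big(\operatorname{cut}(s)+\tfrac18\big).
\end{aligned} \tag{12}
$$

At $x=s$, the left side equals $1+\zeta\omega\operatorname{cut}(s)$.

*Step 3: reduce the number of classes.* For $\xi$ uniform on $\{\pm1\}^N$ and $\|x\|^2=N$,

$$
U(x)=\mathbb E\,e^{\sigma\langle\xi,x\rangle}=e^{\sigma N}\,\mathbb E\,e^{-\sigma\|\xi-x\|^2/2}.
$$

The vector $\xi$ is a sum of $N$ independent two-point vectors. Apply Proposition 4 with a rational $\delta$ within a factor two below $e^{-\sigma N}N^{-15}$. Since $\sigma N\ge\log N$, this produces $T=e^{\Theta(\sigma N)}$ sign vectors in time $e^{O(\sigma N)}$. The function $\tilde U(x)=T^{-1}\sum_le^{\sigma\langle\xi_l,x\rangle}$ is within $N^{-15}$ of $U$ on the sphere.

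Expanding the hyperbolic cosines in $C$ gives

$$
\tilde U(x)(1+\zeta C(x))=\sum_kq_ke^{\langle a_k,x\rangle}
$$

with $K-1=T(2|E|+1)$ terms. The weights are $(1-\zeta|E|)/T$ or $\zeta/(2T)$, and they sum to one. The vectors are $\sigma\xi_l$ or $\sigma\xi_l\pm(e_i-e_j)/N$, and they have norm at most $2\sqrt N$. Use these data to define $M$.

Let $c_\star$ be the size of a maximum cut. Replacing $U$ by $\tilde U$ changes the left side of (12) by at most $2N^{-15}\le\zeta\omega/8$. Hence

$$
1+\zeta\omega(c_\star-\tfrac14)\le e^{M(\sqrt N)}/U_0\le1+\zeta\omega(c_\star+\tfrac14).
$$

Define $\tau$ by $e^\tau=U_0(1+\zeta\omega(c-\frac12))$. Taking logarithms, we obtain

$$
\begin{aligned}
M(\sqrt N)&\ge\tau+N^{-14}/4&&\text{if }c_\star\ge c,\\
M(\sqrt N)&\le\tau-N^{-14}/4&&\text{if }c_\star\le c-1.
\end{aligned} \tag{13}
$$

The bounds $\sigma^2/3\le\log\cosh\sigma\le\sigma^2/2$ give $N\sigma^2/3\le\tau\le N\sigma^2$. Thus $n=L+L^2/\tau=\Theta(N)$.

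*Step 4: realize the data as a classifier.* Since $\epsilon\le\tau/2$, the number $p_y=(e^\tau-e^\epsilon)/(e^\tau-1)$ lies in $(0,1)$ and satisfies (1). Choose rationals $o_k$ within $N^{-20}$ of $\log(q_k(1-p_y)/p_y)$. They have magnitude $O(N)$. Set

$$
w_y=0,\qquad w_k=(a_k,\ N^{-20}o_k),\qquad h=(0,\dots,0,N^{20}).
$$

The competing logits are exactly $o_k$.

Rounding changes $\tau$ and each $\log q_k$ by $O(N^{-20})$. For $\rho\le2\sqrt N$, the extra coordinate changes $M(\rho)$ by $O(N^{-18})$. The unmodified $M$ is $2\sqrt N$-Lipschitz, so moving the radius to $(1\pm N^{-16})\sqrt N$ changes it by at most $2N^{-15}$. All these changes are $o(N^{-14})$, and the separation in (13) survives. $\square$

ETH implies that Max-Cut on $N$ vertices has no deterministic $2^{o(N)}$-time algorithm. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the standard linear-size reduction from 3-SAT.

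**Corollary 2 (The exponent is nearly optimal).** *Assume ETH. Consider deterministic algorithms that return $\hat\rho\le\rho_\star\le(1+\eta)\hat\rho$ on rational inputs of length $B$.*

1. *For every fixed rational $\epsilon>0$, none achieves $\eta=(\log K)^{-33}$ in time $K^{o(\log K)}\operatorname{poly}(B)$.*
2. *None achieves $\eta=n^{-17}$ in time $2^{o(n)}\operatorname{poly}(B)$. This holds even on instances with $\log K=\Theta(\sigma_NN)$ and $\tau=\Theta(\sigma_N^2N)$, for any polynomial-time computable rational sequence $\sigma_N\to0$ with $\sigma_N\ge(\log N)/N$.*

*Proof.* For part 2, apply Proposition 7 with $\sigma=\sigma_N$. The construction time and $B$ are $2^{o(N)}$, and $n^{-17}=o(N^{-16})$. Comparing $\hat\rho^2$ with $N$ would therefore decide Max-Cut in time $2^{o(N)}$.

For part 1, choose a rational $\sigma$ with $6\epsilon/N\le\sigma^2\le24\epsilon/N$. Then $\log K=\Theta(\sqrt N)$, so $(\log K)^{-33}=o(N^{-16})$ and $K^{o(\log K)}=2^{o(N)}$. The same comparison applies. $\square$

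At the accuracy in part 1, Proposition 6 takes time $K^{O(\log K\log\log K)}\operatorname{poly}(B)$. The two exponents differ by a factor $\log\log K$. Part 2 shows that the dependence on $\tau$ is also needed, from $\tau=o(\log K)$ down to an inverse power of $K$.

## 6 Limitations and conclusion

The constants in Proposition 6 are far too large for practical use. The Gram certificate is inexpensive, but we have not evaluated it on trained models. All tightness claims concern Euclidean perturbations in feature space, and a Lipschitz transfer to inputs preserves only soundness. The upper and lower bounds differ by a factor $\log n$ in the exponent. The lower bound also requires shrinking $\eta$, so it does not exclude polynomial time when both $\epsilon$ and $\eta$ are constant.

For every softmax head, a sound and gauge-invariant certificate can be made arbitrarily tight. At fixed tolerance this takes quasi-polynomial time, and under ETH quasi-polynomial time is already necessary at inverse-polylogarithmic accuracy. The exponent depends on the number of classes, the confidence-adjusted tolerance and the accuracy, and is otherwise independent of the weights and the feature dimension.
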